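# Identification of Partially Observed Linear Causal Models from Covariances Alone: Pair Conditions for the Heterogeneous Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Adams, Hansen and Zhang characterized the partially observed linear causal models that can be identified once the mixing matrix is known. Non-Gaussian noise reveals that matrix, but noise variances that change across domains need not. We show that in this heterogeneous case their two graphical conditions are not sufficient, and that their guarantee covers at most one latent variable. We then give two further graphical conditions, both checkable in polynomial time. In every acyclic graph, they are necessary for the covariances to identify a generic mixing matrix with nonsingular Fisher information. They are also sufficient in a class we call stratified, which contains all graphs without latent-to-latent edges as well as hierarchies of any depth. Sufficiency survives the addition of arbitrary edges. For stratified graphs, the four conditions together characterize generic identification of the full causal model. They allow $n(n-3)/2$ latent variables for $n$ observed ones, which is within one of the maximum for any graph.

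## 1 Introduction

Many systems are measured under several regimes in which the causal mechanisms stay fixed while the sizes of the disturbances change. Financial returns and brain signals are familiar examples. Such data are attractive for discovering latent structure, because covariances are much easier to estimate than the higher-order information used by overcomplete independent component analysis.

Adams, Hansen and Zhang [1] identify a partially observed linear model in two steps. The data determine the mixing matrix, and the mixing matrix determines the sparsest causal model. Their main theorem settles the second step with two graphical conditions. For non-Gaussian noise the first step is classical [2]. For heterogeneous noise they require the mixing columns to be in general position. However, the column of a latent variable is a combination of the columns of its children, so this requirement excludes almost every graph to which their main theorem applies.

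In this work we give graphical conditions for both steps together. We assume neither non-Gaussianity nor general position, and we obtain conditions that are necessary in all graphs and sufficient in a large class.

## 2 Problem setup

Let $G$ be a directed acyclic graph (DAG) on $p$ variables $\mathcal V=\mathcal X\cup\mathcal L$. The $n$ variables in $\mathcal X$ are observed and the rest are latent. In each domain $t=1,\dots,T$,
$$\mathbf V=\mathbf F\mathbf V+\varepsilon ,$$
where $\mathbf F$ is common to all domains and the noise terms are uncorrelated. As in [1], the matrix $\mathbf S=(\sigma^2_{tv})$ of noise variances has positive entries and full column rank. We call such a matrix **admissible**.

### 2.1 Notation

We write $f_{cv}$ for the weight of $v\to c$ and $\mathrm{Ch}(v)$ for the children of $v$. Every variable is its own ancestor and descendant. A **pair** is a two-element set. A property is **generic** if it holds for all edge weights outside a proper algebraic subset.

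The mixing matrix $\mathbf M$ consists of the observed rows of $(\mathbf I-\mathbf F)^{-1}$. Its columns satisfy
$$m_v=1\{v\in\mathcal X\}\,e_v+\sum_{c\in \mathrm{Ch}(v)}f_{cv}\,m_c, \tag{1}$$
and the observed covariance matrices are
$$\Sigma_t=\sum_v\sigma^2_{tv}\,m_vm_v^\top . \tag{2}$$

### 2.2 Identification and regularity

A **representation** of $(\Sigma_t)$ is any decomposition of the form (2) with admissible variances and with nonzero, pairwise non-proportional columns. The number of columns is unrestricted.

We call $\mathbf M$ **identified** if, for every admissible $\mathbf S$, every representation has the columns of $\mathbf M$ up to order and scale. We call $\mathbf M$ **regular** if, for every admissible $\mathbf S$, the differential of $(\mathbf M,\mathbf S)\mapsto(\Sigma_t)$ vanishes only in the directions that rescale columns. Here $\mathbf M$ varies over all $n\times p$ matrices. For Gaussian noise, regularity means that the Fisher information is nonsingular once the scales are fixed. If both properties hold, $\mathbf M$ is **regularly identified**.

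Following [1], consider all acyclic adjacency matrices that generate $\mathbf M$ up to order and scale of columns. Then $\mathbf F$ is **identified up to trivialities** if the sparsest of these are exactly the matrices obtained from $\mathbf F$ by relabeling and rescaling latent variables. We say that $\mathbf F$ is **identified from covariances** if, in addition, $\mathbf M$ is regularly identified.

A bottleneck from $J$ to $\mathcal X$ is a set of variables that meets every directed path from $J$ to $\mathcal X$, including paths of length zero. The conditions of [1] are as follows.

**Condition 1** (Bottleneck). *For each variable $v$, every bottleneck from $\mathrm{Ch}(v)$ to $\mathcal X$ other than $\mathrm{Ch}(v)$ has more than $|\mathrm{Ch}(v)|$ elements.*

**Condition 2** (Strong non-redundancy). *No latent $l$ satisfies $\mathrm{Ch}(l)\subseteq \mathrm{Ch}(v)\cup\{v\}$ for a variable $v\ne l$.*

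**Theorem A** ([1, Theorems 2 and 3, and Proposition 5 of the supplement]). *If $\mathbf F$ is identified up to trivialities, then its graph satisfies Conditions 1 and 2. If $G$ satisfies both conditions, then a generic $\mathbf F$ on $G$ is identified up to trivialities.*

## 3 Algebraic conditions for identification of M

Since $\mathbf S$ has full column rank, the matrices $\Sigma_t$ span
$$W=\operatorname{span}\{m_vm_v^\top: v\in\mathcal V\}.$$
We call a list of vectors $(m_v)$ **recoverable** over $\mathbb R$ or $\mathbb C$ if the following hold over that field.

- **(R1)** The matrices $m_vm_v^\top$ are linearly independent.
- **(R2)** For each $v$, if $m_v\delta^\top+\delta m_v^\top\in W$, then $\delta$ is a multiple of $m_v$.
- **(R3)** If $zz^\top\in W$, then $z$ is a multiple of some $m_v$.

A real list that is recoverable over $\mathbb C$ is recoverable over $\mathbb R$.

**Lemma 1.** *$\mathbf M$ is regularly identified if and only if its columns are recoverable over $\mathbb R$.*

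Theorem 1 of [1] identifies $\mathbf M$ when $p\le 2n-2$ and every $n$ columns are linearly independent. The second hypothesis is nearly incompatible with Theorem A.

**Proposition 1.** *If Conditions 1 and 2 hold and every $n$ columns of $\mathbf M$ are linearly independent, then there is at most one latent variable.*

Nor can the hypotheses on $\mathbf M$ simply be dropped.

**Example 1.** Let $X_0,\dots,X_3$ be observed. Let the latent variables $L_{12},L_{13},L_{23}$ have children $\mathrm{Ch}(L_{uw})=\{X_0,X_u,X_w\}$. Conditions 1 and 2 hold. With unit weights, $z=(2,1,1,1)^\top$ satisfies
$$zz^\top+\sum_{u=1}^3e_ue_u^\top=e_0e_0^\top+\sum_{u<w}m_{uw}m_{uw}^\top,\qquad z=m_{13}+m_{23}-e_3 .$$
Now give $L_{12}$ the children $L_{13},L_{23},X_3$ instead, with weights $1,1,-1$. Its column becomes $z$, and the graph still has nine edges. Suppose its noise variance is below those of $X_1,X_2,X_3$ in every domain. Then the first identity converts the variances of the new model into admissible variances of the old one, with the same covariances. No number of domains distinguishes the two graphs.

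The ambiguity persists for all weights near one. Put $z_0=2$ and solve the nonsingular linear system
$$\sum_{w\in\{1,2,3\}\setminus\{u\}}z_w\frac{(m_{uw})_0}{(m_{uw})_w}=2,\qquad u=1,2,3.$$
Then $zz^\top\in W$, and the row of this relation indexed by $X_3$ places $z$ in the span of $m_{13},m_{23},e_3$.

## 4 Necessary conditions for identification from covariances

A latent variable affects covariances through pairs of its children. Both new conditions ask that there be enough such pairs.

**Condition 3** (Pair matching). *For each variable $v$, every latent variable can be assigned a pair of its children that does not contain $v$, with no pair assigned twice.*

This forces each latent variable to have at least three children. It also implies that at most $\binom{s-1}{2}$ latent variables have all their children in a given set of $s$ variables. The next condition excludes equality.

**Condition 4** (Non-saturation). *For each set $U$ of $s\ge4$ variables, fewer than $\binom{s-1}2$ latent variables have all their children in $U$.*

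Example 1 satisfies Condition 3 and violates Condition 4. In both conditions the children may be latent or observed.

**Theorem 1.** *Let $G$ be any DAG. If Condition 3 fails, then $\mathbf M$ is not regular for any choice of weights. If Condition 3 holds and Condition 4 fails, then $\mathbf M$ is not identified on a nonempty open set of real weights.*

## 5 Sufficient conditions for identification from covariances

A converse needs some restriction on the graph. Suppose $V_1,V_2,V_3$ are observed and each later $V_j$ is latent with children $V_{j-1},V_{j-2},V_{j-3}$. Conditions 3 and 4 then hold for every $p$, whereas (R1) requires $p\le\binom{n+1}2$. We ask that latent children can be told apart through observed variables.

### 5.1 Stratified graphs

Partition $\mathcal L$ into levels $\Lambda_1,\dots,\Lambda_h$ so that the latent children of each level lie in earlier levels. Let $G_j$ be the graph on $\mathcal X\cup\Lambda_1\cup\dots\cup\Lambda_{j-1}$ that keeps only the edges out of these latent variables. Two observed variables are **$j$-linked** if they have a common ancestor in $G_j$.

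We call $G$ **stratified** if the levels can be chosen as follows. For each $j$, every child $c$ of a member of $\Lambda_j$ is given a **proxy** $\rho_j(c)$, which is an observed descendant of $c$ in $G_j$, and:

- **(S1)** proxies of distinct variables are not $j$-linked;
- **(S2)** no observed variable is $j$-linked to the proxies of three children of one member of $\Lambda_j$.

Every DAG without latent-to-latent edges is stratified: use one level and let each child be its own proxy. This covers arbitrarily overlapping confounders and mediators, with arbitrary edges among the observed variables.

A DAG is also stratified if every latent variable has a child and no variable has two latent parents. Use one latent variable per level. Its children are then roots of different trees of $G_j$.

### 5.2 Identifiability

We begin with a single level. Let $(C_l)_{l\in\Lambda}$ be a family of subsets of a finite set $U$. Conditions 3 and 4 apply to it by reading $C_l$ as $\mathrm{Ch}(l)$. A **flat list** for this family consists of the unit vectors $e_i$, $i\in U$, and one vector $a_l\in\mathbb C^U$ supported in $C_l$ for each $l$.

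**Lemma 2.** *Under Condition 3, a generic flat list satisfies (R1) and (R2) over $\mathbb C$.*

The main step passes from this local statement to a global one.

**Lemma 3.** *Under Conditions 3 and 4, a generic flat list is recoverable over $\mathbb C$.*

The proof compares two bounds on one tangent space. An unwanted rank-one matrix that involves $k$ latent and $s$ observed variables bounds its dimension above by $k+s-1$. Pair matching gives the same number as a lower bound, and we show that equality forces saturation.

The next lemma lets us add edges.

**Lemma 4.** *If the columns of $\mathbf M$ are recoverable over $\mathbb C$ for one choice of complex weights on $G$, with zero weights allowed, then they are so for generic complex weights and for generic real weights.*

**Theorem 2.** *Suppose that $G$, or a graph obtained from it by deleting edges, is stratified and satisfies Conditions 3 and 4. Then $\mathbf M$ is regularly identified for generic weights on $G$.*

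For instance, the theorem applies whenever the latent variables can be given disjoint triples of children, whatever other edges are present. Combining Theorems A, 1 and 2 gives our main result.

**Theorem 3.** *Let $G$ be stratified. A generic $\mathbf F$ on $G$ is identified from covariances if and only if $G$ satisfies Conditions 1–4.*

*For an arbitrary DAG, Conditions 1–4 remain necessary. Conditions 1 and 2 together with the hypothesis of Theorem 2 remain sufficient.*

### 5.3 Two consequences

**Proposition 2.** *For each $n\ge6$, some DAG without latent-to-latent edges has $n(n-3)/2$ latent variables and satisfies Conditions 1–4. No DAG of this kind has more. In any DAG, regularity implies $|\mathcal L|\le n(n-3)/2+1$.*

The same conditions also remove the need to choose between the non-Gaussian and heterogeneous settings.

**Corollary 1.** *Let the weights be generic on a graph as in Theorem 2. Suppose the noise terms are independent within each domain, with positive finite variances. Instead of admissibility, assume linear independence only for those columns of $\mathbf S$ whose noise terms are Gaussian in every domain. Then the observed distributions determine $\mathbf M$, up to order and scale, among all mixtures that satisfy these assumptions and have nonzero, pairwise non-proportional columns. Under Conditions 1 and 2 they determine $\mathbf F$ up to trivialities.*

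Thus $g$ Gaussian noise terms can be accommodated with $\max(1,g)$ domains.

## 6 Relation to existing work

Recent extensions of [1] concern non-Gaussian noise. Dai et al. [3] characterize distributional equivalence with arbitrary latent structure and cycles. Cai and Hara [4] learn sparsest confounded models from higher-order cumulants. In the multi-domain setting, Xu et al. [5] identify a mixed graph on the observed variables from an identifiable square mixing matrix. They do not aim to recover the latent variables or the edges among them.

Equation (2) is a partially symmetric tensor decomposition. Reducing its uniqueness to the rank-one matrices in a span, as Lemma 1 does, is standard [6, 7]. That literature provides algebraic certificates for a given matrix and bounds for unstructured generic matrices [7, 8]. The criterion of Lovitz and Petrov [9] avoids general position and so applies to sparse graphs. Here it requires $p\le2n-2$, which allows at most $n-2$ latent variables.

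The closest results are those of Kileel and Pereira [10] and Wang and Seigal [11]. For an unstructured generic matrix with $p>n$, (R3) holds when $p\le\binom n2$ or $(n,p)=(3,4)$. Wang and Seigal show that it fails with positive probability otherwise. This threshold is the case $\mathrm{Ch}(l)=\mathcal X$ for all $l$ of Conditions 3 and 4. That case violates Condition 2 as soon as there are two latent variables, so causal identification needs the structured version proved here. Wang and Seigal also show that (R3) governs overcomplete mixtures with one Gaussian source, and Corollary 1 adapts that idea. We borrow their use of Bézout's theorem at the threshold.

Several other ingredients have precedents. Differentiating an unwanted secant relation is the classical method behind the trisecant lemma [12]. The vector $z$ in Example 1 is the classical eighth intersection point of three quadrics through seven points. Condition 3 resembles the row deletion condition of Anderson and Rubin [13], with pairs in place of single variables. The tangent space in the proof of Lemma 3 is that of a sparse factor analysis model, whose dimension Drton et al. [14] study by assigning pairs to factors.

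## 7 Checking the conditions

Although Condition 4 refers to exponentially many sets, no exhaustive search is needed.

**Proposition 3.** *Whether a DAG satisfies both Conditions 3 and 4 can be decided in time polynomial in $p$.*

## 8 Conclusion and discussion

Changing variances identify fewer latent structures than non-Gaussian noise does. For stratified graphs, the difference is exactly pair matching and non-saturation.

The characterization has limits. We do not have matching conditions for all unstratified graphs, and we do not describe the exceptional weights explicitly. Condition 3 is proved necessary for regular identification, so we do not classify mixing matrices that are unique but have singular Fisher information. Finally, we follow [1] in identifying $\mathbf F$ through $\mathbf M$. We leave open when sparsity selects a single graph although $\mathbf M$ is ambiguous.

# Supplementary Material: Proofs

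## A.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* A direction $((\delta_v),(\tau_{tv}))$ lies in the kernel of the differential exactly when
$$\sum_v\tau_{tv}\,m_vm_v^\top+\sum_v\sigma_{tv}^2\,(m_v\delta_v^\top+\delta_vm_v^\top)=0\qquad\text{for all }t.$$
Reduce modulo $W$. Since $\mathbf S$ has full column rank, each $m_v\delta_v^\top+\delta_vm_v^\top$ lies in $W$. Under (R1) and (R2) it follows that $\delta_v=c_vm_v$ and $\tau_{tv}=-2c_v\sigma^2_{tv}$, which is a rescaling.

Conversely, a vector violating (R2) can be compensated by a choice of $\tau$, which gives a kernel direction that is not a rescaling. If (R2) holds, no column is zero, and a dependence violating (R1) gives such a direction with $\delta=0$. So regularity is equivalent to (R1) and (R2).

Suppose (R1) and (R3) hold. The rank-one matrices of any representation span $\operatorname{span}\{\Sigma_t\}=W$. By (R3), each of its columns is a multiple of some $m_v$. By (R1), all $p$ of these occur. So $\mathbf M$ is identified.

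If (R1) fails, some $m_vm_v^\top$ is a combination of the others. When the variances of $v$ are small, substituting this combination in (2) leaves admissible variances. After discarding zero columns and merging proportional ones, we have a representation with fewer than $p$ columns.

If (R1) holds and (R3) fails, write $zz^\top=\sum_u\lambda_um_um_u^\top$ with $z$ not a multiple of a column. Taking traces shows that some $\lambda_v>0$. Replace $m_v$ by $z$ and choose admissible variances for the new list, with those of $z$ small. Expanding $zz^\top$ gives positive variances for $\mathbf M$. They have full column rank because the change of coordinates is invertible. In both cases $\mathbf M$ is not identified. ∎

*Proof of Proposition 1.* By (1), the column of a latent $l$ and the columns of its children are dependent. Hence $|\mathrm{Ch}(l)|\ge n$. The set $\mathcal X$ is a bottleneck from $\mathrm{Ch}(l)$ to $\mathcal X$ of size $n$, so Condition 1 gives $\mathrm{Ch}(l)=\mathcal X$. Condition 2 allows at most one such $l$. ∎

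## A.2 Proofs of Lemmas 2 and 3

For a flat list, $W$ contains all diagonal matrices, so only off-diagonal entries matter. Let $P(J)$ be the set of pairs in $J$, and let $e_{ij}$ be the unit vectors of $\mathbb C^{P(U)}$. For $u,w\in\mathbb C^U$ define
$$u^2=(u_iu_j)_{ij\in P(U)},\qquad u*w=(u_iw_j+u_jw_i)_{ij\in P(U)}.$$
Put $\overline W=\operatorname{span}\{a_l^2\}$. Then (R1) says that the $a_l^2$ are independent. Properties (R2) and (R3) concern membership of $m_v*\delta$ and $z^2$ in $\overline W$.

Let $u^{(i)}$ be $u$ with coordinate $i$ set to zero. For $x\neq i$,
$$(u^{(i)})^2=u^2-u_i\,(u*e_i),\qquad u*e_x=u_i\,e_{ix}+u^{(i)}*e_x. \tag{3}$$

*Proof of Lemma 2.* Generically,
$$\text{for each }i\in U,\text{ the vectors }(a_l^{(i)})^2,\ l\in\Lambda,\text{ are linearly independent.} \tag{4}$$
Indeed, fix $i$ and let $a_l$ be the indicator of the pair assigned to $l$ by Condition 3. The vectors in (4) are then distinct unit vectors, and independence is a Zariski-open property. Property (R1) follows from (4).

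Suppose $e_i*\delta=\sum_l\mu_la_l^2$. Restricting to pairs that avoid $i$ gives $\mu=0$ by (4). Hence $\delta$ is a multiple of $e_i$, which is (R2) at $e_i$.

For (R2) at $a_l$, fix $i\in C_l$. By (3), the space $\overline W+a_l*\mathbb C^U$ contains
$$a_{l'}^2\ \ (l'\ne l),\qquad (a_l^{(i)})^2,\qquad a_l*e_x\ \ (x\neq i).$$
Specialize to $a_{l,i}=1$ and $a_{l',i}=0$ for $l'\neq l$, keeping the other coordinates generic. The first $|\Lambda|$ vectors are then independent and vanish on pairs containing $i$. On those pairs, the remaining $|U|-1$ vectors restrict to distinct unit vectors. So all the vectors are independent here, and hence generically. The map $\delta\mapsto a_l*\delta \bmod \overline W$ therefore has rank at least $|U|-1$, and its kernel is $\mathbb Ca_l$. ∎

*Proof of Lemma 3.* Let $\mathcal O$ be the nonempty Zariski-open set of $a=(a_l)$ on which (4) holds and each $a_l$ has support exactly $C_l$. For $a\in\mathcal O$, consider a relation
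$$z^2=\sum_{l\in\Lambda'}\lambda_la_l^2,\qquad\text{all }\lambda_l\ne0. \tag{5}$$
If $\Lambda'$ is empty, $z$ is a multiple of a unit vector. If $\Lambda'=\{l\}$, then $z$ has support $C_l$. Since $|C_l|\ge3$, comparison through a third index gives $z_i/z_j=a_{l,i}/a_{l,j}$ on $C_l$. So $z$ is a multiple of $a_l$.

Suppose the lemma fails. There are finitely many possible supports, so we can fix $\Lambda'$ with $k=|\Lambda'|\ge2$, and $J\subseteq U$ with $s=|J|$, such that (5) has a solution with support $J$ for a Zariski-dense set of $a$. Both conditions pass to subfamilies, so we may assume $\Lambda'=\Lambda$. Put $P=\bigcup_lP(C_l)$. By (4) we have $z^2\ne0$. Thus $s\ge2$ and $P(J)\subseteq P$.

**Step 1: an upper bound.** Define
$$K=\operatorname{span}\{a_l*e_x:\ l\in\Lambda,\ x\in C_l\}.$$
The variety of solutions $(a,z,\lambda)$ dominates the space of $a$. By generic smoothness, there are holomorphic solutions $z(a),\lambda(a)$ on a nonempty Euclidean-open subset of $\mathcal O$. Differentiating (5) with respect to $a_{l,x}$ gives
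$$\lambda_l\,(a_l*e_x)\in\overline W+z*\mathbb C^J .$$
The two summands have dimensions $k$ and at most $s$, and both contain $z^2\neq0$. Therefore
$$\dim K\le k+s-1. \tag{6}$$
This is a polynomial condition on $a$ that holds on an open set, so it holds for all $a$.

**Step 2: the bound is attained.** Fix $a\in\mathcal O$ and $i\in J$. Let $K_i$ consist of the vectors in $K$ that vanish on all pairs containing $i$. Since $a_l^2=\frac12a_l*a_l\in K$, identity (3) shows that $K_i$ contains
$$W_i=\operatorname{span}\{(a_l^{(i)})^2:l\in\Lambda\},$$
which has dimension $k$.

Let $d_i\ge s-1$ be the number of pairs in $P$ that contain $i$. By (3), the projection of $K$ to these $d_i$ coordinates is onto. Thus $\dim K=\dim K_i+d_i\ge k+s-1$. With (6), this yields, for all $a\in\mathcal O$ and $i\in J$,
$$\dim K=k+s-1,\qquad d_i=s-1,\qquad K_i=W_i. \tag{7}$$

Since $d_i=s-1$, no pair in $P$ joins $J$ to its complement. So each $C_l$ lies inside $J$ or is disjoint from it. If any were disjoint, restricting (5) to pairs outside $J$ would contradict the independence of the $a_l^2$. Hence all $C_l\subseteq J$, and $P=P(J)$.

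If $K=\mathbb C^{P(J)}$, then (7) gives $k=\binom{s-1}2$. As $k\ge2$, we have $s\ge4$, contradicting Condition 4. It remains to show that $K=\mathbb C^{P(J)}$.

**Step 3: if $C_l\ne J$, then $\mathbb C^{P(C_l)}\subseteq K$.** Choose $i\in J\setminus C_l$. Then $W_i=W'+\mathbb Ca_l^2$, where $W'$ is spanned by the other generators and does not depend on $a_l$. For $x\in C_l$ we have $a_l*e_x\in K_i=W_i$.

Vary $a_l$ near its given value and hold the other vectors fixed. The map $a_l\mapsto a_l^2\bmod W'$ is nonzero, and all its partial derivatives are multiples of its value. Its direction is therefore locally constant. Hence $u^2\in W_i$ for all $u\in\mathbb C^{C_l}$ near $a_l$. These vectors span $\mathbb C^{P(C_l)}$.

**Step 4: if $\{i,x\}\subseteq C_l\cap C_{l'}$ with $l\ne l'$, then $e_{ix}\in K$.** By (3) and (7),
$$\frac{a_l*e_x}{a_{l,i}}-\frac{a_{l'}*e_x}{a_{l',i}}=\frac{a_l^{(i)}*e_x}{a_{l,i}}-\frac{a_{l'}^{(i)}*e_x}{a_{l',i}}\in W_i .$$
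Neither $W_i$ nor the numerators on the right depend on $a_{l,i}$. Using two nearby values of $a_{l,i}$ gives $a_l^{(i)}*e_x\in W_i\subseteq K$. Then (3) gives $e_{ix}\in K$.

**Step 5: conclusion.** If no $C_l$ equals $J$, Step 3 shows that $K=\mathbb C^{P(J)}$. If two of them equal $J$, Step 4 shows the same.

So suppose exactly one equals $J$, say $C_{l_0}$, and write $u=a_{l_0}$. Put
$$Q=\bigcup_{l\ne l_0}P(C_l),\qquad\Gamma=P(J)\setminus Q.$$
Step 3 gives $\mathbb C^Q\subseteq K$. If some $i\in J$ lies in every pair of $\Gamma$, then $u*e_x\equiv u_ie_{ix}$ modulo $\mathbb C^Q$ for all $x\in J\setminus\{i\}$. Again $K=\mathbb C^{P(J)}$.

We rule out the remaining case, in which every $i\in J$ is avoided by some pair of $\Gamma$. Then $(u^{(i)})^2\notin\mathbb C^Q$. Let $Q_i$ be the set of pairs in $Q$ that avoid $i$. Condition 3 gives $|Q_i|\ge k-1$, while $\dim K_i=k$. Therefore
$$|Q_i|=k-1,\qquad K_i=\mathbb C^{Q_i}\oplus\mathbb C\,(u^{(i)})^2\qquad\text{for all }i\in J. \tag{8}$$
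So all elements of $J$ have the same degree in the graph $Q$, and hence also in $\Gamma$. As $\Gamma\neq\varnothing$, every element of $J$ lies in a pair of $\Gamma$.

Choose $l\ne l_0$ and distinct $i,x,y\in C_l$. Since $e_{ix}\in K$, identity (3) gives $u^{(i)}*e_x\in K_i$. By (8), there is a scalar $c$ with
$$u^{(i)}*e_x=c\,(u^{(i)})^2\quad\text{on }\Gamma .$$
A pair of $\Gamma$ containing $x$ avoids $i$, and the left side is nonzero there. So $c\ne0$. A pair of $\Gamma$ containing $y$ avoids both $i$ and $x$. There the left side is zero and the right side is not, a contradiction. ∎

## A.3 Proof of Theorem 1

We first show that saturation produces real solutions, not just complex ones.

**Lemma 5.** *Let $|U|=s\ge4$ and $|\Lambda|=\binom{s-1}2$. Suppose Condition 3 holds and no proper subset of $U$ violates Condition 4. Then, on a nonempty open set of real $a$, there is a real $z$ with $z^2=\sum_{l\in\Lambda}\lambda_la_l^2$ and all $\lambda_l\neq0$.*

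*Proof.* Take $a$ generic and complex. By Lemma 2, $W$ has dimension $\binom s2+1$, hence codimension $s-1$ among symmetric matrices. So $zz^\top\in W$ is a system of $s-1$ quadrics in $\mathbb P^{s-1}$. By (R2), the $\binom s2+1$ members of the flat list are simple zeros. Since $2^{s-1}>\binom s2+1$, there is another zero $z$. This follows from Bézout's theorem if the zero set is finite, and is clear otherwise.

Write $z^2=\sum_l\lambda_la_l^2$. Removing any one $l$ leaves a family that satisfies Conditions 3 and 4. By Lemma 3, every $\lambda_l$ is therefore nonzero. Fix $i$ such that a Zariski-dense set of $a$ admits such a solution with $z_i=1$.

Put $b_l=a_l^{(i)}$, $y=z^{(i)}$ and $I=\{l:i\in C_l\}$. By (4), the $b_l^2$ form a basis of $\mathbb C^{P(U\setminus\{i\})}$. Let $\lambda_l(b,y)$ be the coordinates of $y^2$ in this basis. They are rational functions with real coefficients. Splitting the relation into pairs that avoid $i$ and pairs that contain $i$ gives the equivalent equations
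$$\lambda_l=\lambda_l(b,y)\quad(l\in\Lambda),\qquad y=\sum_{l\in I}\lambda_la_{l,i}\,b_l .$$

Now introduce free parameters $(t_l)_{l\in I}$ and set $y=\sum_{l\in I}t_lb_l$. Define a rational map $\Phi:(b,t)\mapsto a$ by
$$a_l^{(i)}=b_l\quad(l\in\Lambda),\qquad a_{l,i}=t_l/\lambda_l(b,y)\quad(l\in I).$$
Its domain is the Zariski-open set where the $b_l^2$ form a basis and $\lambda_l(b,y)\neq0$ for all $l\in\Lambda$. Every point of its image has the required solution $z=e_i+y$. The image contains the dense set above, as one sees by taking $t_l=\lambda_la_{l,i}$.

So $\Phi$ is dominant, and its differential is surjective on a nonempty Zariski-open set. That set contains a real point. Near this point $\Phi$ is a real submersion, so the image of the real points has nonempty interior. ∎

*Proof of Theorem 1.* Suppose Condition 3 fails at $v$. By Hall's theorem, there is $\Lambda\subseteq\mathcal L$ whose child sets together contain fewer than $|\Lambda|$ pairs avoiding $v$. Expand each $m_lm_l^\top$, $l\in\Lambda$, using (1). Some $\mu\ne0$ cancels the cross terms of all these pairs, leaving
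$$\sum_{l\in\Lambda}\mu_lm_lm_l^\top-\sum_c\nu_cm_cm_c^\top=m_v\delta^\top+\delta m_v^\top,$$
where $\nu_c=\sum_l\mu_lf_{cl}^2$ and $\delta=\sum_l\mu_lf_{vl}\sum_{c\neq v}f_{cl}m_c$.

Choose $l^*$ in the support of $\mu$ with no parent in that support. Then $\nu_{l^*}=0$, and $\delta=0$ if $v=l^*$. If (R2) holds, $\delta$ is a multiple of $m_v$. The identity is then a linear dependence in which $m_{l^*}m_{l^*}^\top$ has coefficient $\mu_{l^*}\neq0$. So (R1) or (R2) fails, and $\mathbf M$ is not regular.

Now suppose Condition 3 holds and Condition 4 fails. Take an inclusion-minimal violating set $U$ of size $s$, and let $\Lambda$ consist of the latent variables whose children all lie in $U$. Then $|\Lambda|=\binom{s-1}2$. Apply Lemma 5 to the weight vectors $a_l=(f_{cl})_{c\in U}$. On an open set of real weights,
$$zz^\top=\sum_{l\in\Lambda}\lambda_la_la_l^\top+\sum_{c\in U}\nu_ce_ce_c^\top,\qquad\text{all }\lambda_l\neq0 .$$
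The linear map $\phi:e_c\mapsto m_c$ sends $a_l$ to $m_l$. Hence
$$\phi(z)\phi(z)^\top=\sum_{l\in\Lambda}\lambda_lm_lm_l^\top+\sum_{c\in U}\nu_cm_cm_c^\top .$$

The last three elements of $U$ in a topological order have fewer than three children in $U$, so they are not in $\Lambda$. Thus $|\Lambda\setminus U|\ge\binom{s-1}2-(s-3)\ge2$, and at least two coefficients on the right remain nonzero after collecting terms. If (R1) holds, $\phi(z)$ is therefore not a multiple of a column. So (R1) or (R3) fails. By the proof of Lemma 1, $\mathbf M$ is not identified. ∎

## A.4 Proofs of Lemma 4 and Theorems 2 and 3

*Proof of Lemma 4.* The complex weights that give a recoverable list form a constructible set, by Chevalley's theorem. It suffices to show that this set is Euclidean open. Being nonempty, it then contains the complement of a proper algebraic set, and that algebraic set meets the real weights in a proper algebraic subset.

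Properties (R1) and (R2) together are open rank conditions. Suppose $\mathbf F_r\to\mathbf F$, where $\mathbf F$ gives a recoverable list and a unit vector $z_r$ violates (R3) for $\mathbf F_r$. By (R1), the spaces $W_r$ converge to $W$. Along a subsequence, $z_r$ therefore converges to a nonzero multiple of some $m_v$.

Fix a hyperplane $H$ not containing $m_v$. After rescaling, $z_r=m_{v,r}+\eta_r\delta_r$, where $\delta_r\in H$ is a unit vector and $0<\eta_r\to0$. Pass to a subsequence with $\delta_r\to\delta$. Then
$$W_r\ni\frac{z_rz_r^\top-m_{v,r}m_{v,r}^\top}{\eta_r}\ \longrightarrow\ m_v\delta^\top+\delta m_v^\top\in W .$$
Since $0\ne\delta\in H$, this contradicts (R2). ∎

*Proof of Theorem 2.* By Lemma 4 we may delete edges. So assume that $G$ is stratified, satisfies Conditions 3 and 4, and has no edges out of observed variables. We show by induction on $j$ that the columns of $G_j$ are generically recoverable over $\mathbb C$, where $G_{h+1}=G$. Lemma 1 then proves the theorem. For $j=1$ the columns are the unit vectors, and the claim is clear.

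Choose generic weights on $G_j$, so that its columns are recoverable and $m_c$ is nonzero at each proxy $\rho_j(c)$. Call these columns *old*, and let $W'$ be the span of their rank-one matrices. Every matrix in $W'$ vanishes at pairs that are not $j$-linked.

Let $R$ be the set of proxies. By (S1), $\rho_j$ is injective and each old column has at most one nonzero entry in $R$. In particular, matrices in $W'$ have diagonal $R\times R$ blocks. For $l\in\Lambda_j$, the restriction of $m_l$ to $R$ is
$$a_l=\sum_{c\in \mathrm{Ch}(l)}f_{cl}\,(m_c)_{\rho_j(c)}\,e_{\rho_j(c)} .$$
The family $(\rho_j(\mathrm{Ch}(l)))_{l\in\Lambda_j}$ inherits Conditions 3 and 4. By Lemma 3, the resulting flat list on $R$ is recoverable for generic weights out of $\Lambda_j$. Since each $l$ has at least three children, (S2) gives:

(†) For each $l\in\Lambda_j$ and observed $x\notin R$, there is $i\in R$ with $(m_l)_i\neq0$ that is not $j$-linked to $x$.

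An element of the enlarged span has the form
$$A=\sum_{l\in\Lambda_j}\mu_lm_lm_l^\top+A',\qquad A'\in W'.$$
By (R1) for the flat list, the off-diagonal part of its $R\times R$ block determines $\mu$. Together with the induction hypothesis, this proves (R1).

For (R3), let $A=zz^\top$. The restriction $z_R$ is a multiple of a member of the flat list. If it is a multiple of a unit vector, then $\mu=0$, and $z$ is a multiple of an old column. Otherwise rescale so that $z_R=a_l$. Then $zz^\top-m_lm_l^\top\in W'$. For $x$ and $i$ as in (†), the $(i,x)$ entry gives $z_x=(m_l)_x$. Hence $z=m_l$.

For (R2), let $A=m_v\delta^\top+\delta m_v^\top$. If $m_v$ is old, its restriction to $R$ is zero or a nonzero multiple of a unit vector. The $R\times R$ block of $A$ is then diagonal, in the second case by (R2) for the flat list. So $\mu=0$, and the induction hypothesis applies.

If $v=l\in\Lambda_j$, then (R2) for the flat list lets us subtract a multiple of $m_l$ from $\delta$ so that $\delta_R=0$. Then $\mu=0$ and $A\in W'$. By (†), $\delta_x=0$ for all $x\notin R$.

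Thus the columns of $G_{j+1}$ are recoverable for these weights, and so for generic weights by Lemma 4. ∎

*Proof of Theorem 3.* Conditions 1 and 2 are necessary by Theorem A, and Conditions 3 and 4 by Theorem 1. Sufficiency follows from Theorems A and 2, since a union of two proper algebraic subsets is proper. ∎

## A.5 Remaining proofs

*Proof of Proposition 2.* Identify $\mathcal X$ with the cycle $\mathbb Z_n$. For each of the $n(n-3)/2$ non-adjacent pairs $\{u,w\}$, introduce a latent variable with children $\mathbb Z_n\setminus\{u,w\}$. There are no other edges. Condition 1 holds because all children are observed. Condition 2 holds because the child sets are distinct and have the same size $n-2\ge4$.

For Condition 3, symmetry reduces the claim to finding an assignment that avoids $0$. If $n-1\notin\{u,w\}$, assign $\{u+1,w+1\}$. The remaining latent variables correspond to $\{n-1,w\}$ with $1\le w\le n-3$. Assign $\{w+1,w+2\}$ if $w\le n-4$, and $\{1,2\}$ if $w=n-3$. Each assigned pair consists of children and avoids $0$. Pairs of the first kind are non-adjacent and pairs of the second kind are adjacent, so all are distinct.

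Sets of sizes $n$, $n-1$ and $n-2$ contain $\binom{n-1}2-1$, $n-3$ and at most one child set, respectively. Smaller sets contain none. This gives Condition 4.

Without latent-to-latent edges, Condition 4 with $U=\mathcal X$ gives $|\mathcal L|\le n(n-3)/2$. In any DAG, (R1) and (R2) at one column give $p+n-1\le\binom{n+1}2$, which is the last claim. ∎

*Proof of Corollary 1.* We use the following result [15, Theorem 10.3.1]. Suppose two linear mixtures of independent nondegenerate sources have the same distribution, and each has nonzero, pairwise non-proportional columns. Then every column of the first whose source is non-Gaussian is proportional to a column of the second.

Let $\widetilde W$ be the span of the rank-one matrices of a competing mixture. By the assumption on $\mathbf S$, the space $W$ is spanned by the $\Sigma_t$ together with those $m_vm_v^\top$ whose noise is non-Gaussian in some domain. All of these lie in $\widetilde W$. By symmetry, $W=\widetilde W$. Properties (R1) and (R3) now match the columns as in Lemma 1, and Theorem A gives the statement about $\mathbf F$. ∎

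*Proof of Proposition 3.* Condition 3 amounts to $p$ bipartite matching problems. Suppose it holds. For each four-element set $U_0$, choose $v\in U_0$ and an assignment of pairs that avoids $v$. Starting from $U=U_0$, repeat the following steps.

1. If some pair in $U\setminus\{v\}$ is unassigned, abandon $U_0$.
2. Otherwise, add to $U$ the children of all latent variables assigned to pairs in $U\setminus\{v\}$.
3. If $U$ did not grow, report $U$.

Each run has at most $p$ rounds. A reported set contains the child sets of $\binom{|U|-1}2$ latent variables, so it violates Condition 4.

Conversely, let $U^*$ violate Condition 4 and take $U_0\subseteq U^*$. The latent variables whose children lie in $U^*$ occupy all pairs in $U^*\setminus\{v\}$. The run therefore stays inside $U^*$, is never abandoned, and reports a violation. ∎
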